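# A Short Proof of the Discounted-to-Average Error Bound for Fair Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that must treat several users fairly in the long run is often computed with discounted rewards. The main theorem of Siddique, Weng and Zimmer (2020) bounds the generalized Gini welfare lost by this substitution. Their proof expands the discounted value in a Laurent series and, at one step, equates the spectral norm of a Drazin inverse with its spectral radius. We show that the theorem is false as printed, with the spectral radius. With the spectral norm, which is what their argument supports, we derive it in a few lines from the Bellman equation. The constants are unchanged, and no communication assumption is needed. We also show that the spectral-radius statement becomes true after multiplying the bound by a factor linear in the number of states, and that a factor of this order is necessary.

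## 1. Introduction

A controller that serves several users for a long time is naturally judged by the average reward that each of them receives. Most reinforcement learning (RL) algorithms optimize discounted rewards instead. One therefore wants to know how much welfare is lost by discounting.

Siddique, Weng and Zimmer (2020), hereafter SWZ, address this question in their Theorem 3.6 and in its single-objective version, Corollary 3.7. Their proof builds a scalar decision process for each permutation of the welfare weights. It then applies the Laurent expansion of Lamond and Puterman (1989) to two policies, invokes a lemma on constant gains, and estimates two infinite series.

All of these steps can be avoided. The difference between the normalized discounted value and the gain satisfies a linear equation, and taking norms in that equation gives the bound.

The statement itself needs one correction. SWZ estimate a matrix by its spectral norm and then replace this norm by the spectral radius, which can be much smaller. **The printed statement is false, so we prove the statement with the spectral norm**, which is exactly what their argument gives once that replacement is removed.

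This paper makes three contributions:

1. We give a short proof of the corrected theorem, with the original constants, for every finite model and a whole family of norms (Theorem 3.1).
2. We refute the printed statement, even when the discount factor is arbitrarily close to one (Examples 3.3 and 3.4).
3. We determine, up to an absolute constant, the factor needed to keep the spectral radius (Theorem 3.5).

The first contribution does not depend on the other two.

## 2. Background

This section fixes the model and lists the elementary facts that we use.

**Notations.** Distributions are row vectors and other vectors are columns. We write $\mathbf 1$ for the all-ones vector, $\delta_k$ for the $k$-th basis vector, and $\operatorname{sp}(x)=\max_s x_s-\min_s x_s$. Matrix norms are induced norms. Thus $\|M\|_2$ is the spectral norm and $\|M\|_1$ is the largest $\ell_1$ norm of a column. The spectral radius of $M$ is $\sigma(M)$.

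### 2.1. Markov Chains

Let $P$ be an $n\times n$ stochastic matrix. The limit $P^*=\lim_{T\to\infty}\frac1T\sum_{t<T}P^t$ exists, is stochastic, and satisfies $PP^*=P^*P=P^*P^*=P^*$ (Puterman, 1994, Appendix A). The Drazin inverse of $I-P$ is
$$
H=(I-P+P^*)^{-1}(I-P^*).
$$
The inverse exists. Indeed, if $(I-P+P^*)x=0$, multiplying by $P^*$ gives $P^*x=0$. Hence $x=Px$, and so $x=P^*x=0$.

All these matrices commute. Both $(I-P^*)(I-P)$ and $(I-P+P^*)(I-P^*)$ equal $I-P$, and $(I-P^*)P^*=0$. Therefore
$$
P^*(I-P)=0,\qquad H(I-P)=I-P^*,\qquad HP^*=0. \tag{1}
$$

To discuss the spectral radius, we also note that $P^*$, and hence $H$, is a polynomial in $P$. By (1), an eigenvalue $\lambda\ne1$ of $P$ becomes the eigenvalue $1/(1-\lambda)$ of $H$, and the eigenvalue $1$ becomes $0$.

### 2.2. Multiobjective Markov Decision Processes

A multiobjective Markov decision process (MOMDP) has $n$ states, finitely many actions, rewards in $\mathbb R^D$, and an initial distribution $d_0$. A stationary, possibly randomized, policy $\pi$ has a transition matrix $P_\pi$ and an $n\times D$ reward matrix $R_\pi$. We write $H_\pi$ for the Drazin inverse of $I-P_\pi$.

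For $\gamma\in(0,1)$, the normalized discounted reward and the average reward of $\pi$ are the vectors
$$
\nu_\pi=(1-\gamma)\big(d_0(I-\gamma P_\pi)^{-1}R_\pi\big)^{\!\top},
\qquad
\mu_\pi=\big(d_0P_\pi^*R_\pi\big)^{\!\top}.
$$

### 2.3. Generalized Gini Social Welfare Function

Given weights $w_1>\dots>w_D>0$ that sum to one, the generalized Gini function (Weymark, 1981) is
$$
\operatorname{GGF}(v)=\min_{\tau}\sum_{i=1}^D w_{\tau(i)}v_i,
$$
where $\tau$ ranges over permutations. As a minimum of weighted averages, it is positively homogeneous and satisfies
$$
|\operatorname{GGF}(v)-\operatorname{GGF}(v')|\le\|v-v'\|_\infty. \tag{2}
$$

## 3. Discounted Approximation of Fair Policies

As in the theorem of SWZ, let $\pi^*_\gamma$ and $\pi^*_1$ be stationary policies that maximize $\operatorname{GGF}(\nu_\pi)$ and $\operatorname{GGF}(\mu_\pi)$, respectively. By homogeneity, the factor $1-\gamma$ in $\nu_\pi$ does not affect which policies are optimal. The welfare lost by discounting is
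$$
\Delta=\operatorname{GGF}(\mu_{\pi^*_1})-\operatorname{GGF}(\mu_{\pi^*_\gamma}).
$$

We study bounds of the form
$$
\Delta\le C(1-\gamma)\big(\rho(\gamma,c_{\pi^*_1})+\rho(\gamma,c_{\pi^*_\gamma})\big),
\qquad
\rho(\gamma,c)=\frac{c}{\gamma-(1-\gamma)c}, \tag{3}
$$
in the range where the denominators are positive:
$$
\gamma>\frac{c_\pi}{1+c_\pi}\qquad\text{for }\pi\in\{\pi^*_1,\pi^*_\gamma\}. \tag{4}
$$

For weakly communicating MOMDPs, SWZ state that (4) implies (3) with $c_\pi=\sigma(H_\pi)$ and $C=\overline R$, where $\overline R=\max_\pi\|R_\pi\|_1$. For $D=1$, they state it with $C=\overline r$, where $\overline r=\max_\pi\|R_\pi\|_2$.

The last chain of estimates in their Appendix A uses $\|H_\pi\|_2=\sigma(H_\pi)$, which fails in general. Without that equality, their argument gives the same statements with $c_\pi=\|H_\pi\|_2$.

### 3.1. Theoretical Discussions

We treat in turn (i) the corrected bound, (ii) the failure of the printed bound, and (iii) the cost of keeping the spectral radius. Appendix A contains the proofs of the theorems and the corollary.

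**Approximation Error.** The bound holds for any norm that dominates the maximum norm, in particular for every $\ell_p$ norm.

**Theorem 3.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with $\|x\|_\infty\le\|x\|$ for all $x$. In any MOMDP, (4) implies (3) with*
$$
c_\pi=\|H_\pi\|,\qquad C=\max_{\pi,i}\|R_\pi\delta_i\|.
$$

The proof rests on one identity. For a fixed policy and a single objective with reward vector $r$, the difference $e$ between the normalized discounted value and the gain satisfies
$$
\gamma e=(1-\gamma)H(r-e). \tag{5}
$$
The function $\rho$ appears when one takes norms and solves for $\|e\|$.

The Euclidean case gives both results of SWZ in corrected form, without weak communication.

**Corollary 3.2.** *In any MOMDP, (4) implies (3) with $c_\pi=\|H_\pi\|_2$ and $C=\overline R$. If $D=1$, one may take $C=\overline r$. If $P_{\pi^*_1}$ and $P_{\pi^*_\gamma}$ are normal matrices, both statements hold as printed, with $c_\pi=\sigma(H_\pi)$.*

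**Failure of the Spectral Radius.** If $P$ is triangular with diagonal entries in $\{0,1\}$ and $P\ne I$, then $\sigma(H)=1$ by Section 2.1. This is so however long the chain takes to be absorbed. When both optimal policies have such matrices, the printed theorem asserts that
$$
\Delta\le\frac{2\overline R\,(1-\gamma)}{2\gamma-1}\qquad\text{for }\gamma>\tfrac12. \tag{6}
$$
The next two examples violate (6). Both are communicating: every state can be reached from every other under some policy.

**Example 3.3.** Take $D=1$, $\gamma=0.99$, states $0,\dots,100$, and initial state $0$.

- In state $0$, the agent either stays with reward $\frac12$ or moves to state $1$ with reward $0$.
- In a state $1\le s\le99$, it moves to $s+1$ with reward $0$.
- In state $100$, it either stays with reward $1$ or returns to $0$ with reward $0$.

Staying in $0$ forever has normalized discounted reward $\frac12$. A trajectory that first leaves $0$ at time $t\ge0$ earns at most $\frac12(1-\gamma^t)+\gamma^{t+100}$. This is less than $\frac12$, because $\gamma^{100}<0.37$. We may thus take for $\pi^*_\gamma$ the policy that stays in both end states.

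For $\pi^*_1$, take the policy that walks to state $100$ and stays there. Its gain is $1$ from every state, so $\Delta=\frac12$.

Both transition matrices have the triangular form above, and $\overline r\le\overline R=\frac32$. The right side of (6) is therefore less than $0.031$. This refutes the printed Theorem 3.6 and Corollary 3.7 of SWZ.

SWZ give the range (4) in their appendix, while their main text only asks that $\gamma$ be sufficiently close to one. The next example refutes that weaker reading too.

**Example 3.4.** Take $D=2$ and $w=(\frac23,\frac13)$, so that
$$
\operatorname{GGF}(v)=\tfrac12(v_1+v_2)-\tfrac16|v_1-v_2|.
$$
The states are $a,s_1,\dots,s_m,b$, with $m\ge120$, and $d_0$ is uniform on $\{a,s_1\}$.

- The moves $s_1\to\dots\to s_m\to b$ are forced and have reward $(0,0)$.
- In $a$, the agent can stay with reward $(1,0)$.
- In $b$, it can stay with reward $(0,1)$ or stay with reward $(-1,2)$.
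- In $a$ and in $b$, it can also restart from $d_0$ with reward $(0,0)$.

Let $\pi_p$ be the policy that never restarts and chooses $(-1,2)$ in $b$ with probability $p$. Then
$$
\nu_{\pi_p}=\tfrac12\big(1-\gamma^mp,\ \gamma^m(1+p)\big),
\qquad
\mu_{\pi_p}=\tfrac12(1-p,\ 1+p).
$$

Under any policy, the two rewards sum to at most $1$ at each step. With probability $\frac12$, the process starts in $s_1$ and earns nothing for $m$ steps. Hence every policy has $\operatorname{GGF}(\mu_\pi)\le\frac12$ and $\operatorname{GGF}(\nu_\pi)\le\frac14(1+\gamma^m)$.

The first bound is attained by $\pi_0$. For $3^{-1/m}\le\gamma<1$, the second is attained by $\pi_p$ with $p=\frac12(\gamma^{-m}-1)\in[0,1]$, since the two components of $\nu_{\pi_p}$ are then equal. For these optimal policies,
$$
\Delta=\frac p6=\frac{\gamma^{-m}-1}{12}\ge\frac{m(1-\gamma)}{12}\ge10(1-\gamma).
$$

Their common transition matrix again has the triangular form above. Moreover, $\overline R\le4$, even if $\|\cdot\|_1$ is read entrywise. Since $\gamma\ge3^{-1/120}>0.99$, the right side of (6) is less than $9(1-\gamma)$. The printed bound thus fails for every $\gamma\in[3^{-1/m},1)$, by a factor of at least $m/108=(n-2)/108$.

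**Keeping the Spectral Radius.** Example 3.4 shows that the printed bound must be enlarged by a factor of order $n$. Such a factor is also sufficient.

**Theorem 3.5.** *In any MOMDP with $n$ states and for every $\gamma\in(0,1)$,*
$$
\Delta\le\overline R(1-\gamma)\big(\operatorname{tr}H_{\pi^*_1}+\operatorname{tr}H_{\pi^*_\gamma}\big)
\le(n-1)\,\overline R(1-\gamma)\big(\sigma(H_{\pi^*_1})+\sigma(H_{\pi^*_\gamma})\big).
$$
*In particular, (4) implies (3) with $c_\pi=\sigma(H_\pi)$ and $C=(n-1)\overline R$.*

## 4. Related Work

Kakade (2001) bounds the average reward lost by discounting in terms of a second eigenvalue and the condition number of an eigenvector matrix. The form of (3) and the fair multiobjective setting are due to SWZ. We know of no earlier correction of their statement.

Identity (5) is a form of the classical resolvent equation, and we do not claim it as new. Iterating it produces the Laurent expansion (Miller and Veinott, 1969; Lamond and Puterman, 1989), and the simplification consists in not iterating it. Multiplying a balance equation by a generalized inverse is also standard in Markov chain perturbation theory (Schweitzer, 1968; Meyer, 1980). Wang and Atia (2026) likewise separate the singular part of the discounted resolvent algebraically, in their work on robust multichain models.

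The closest elementary arguments concern a single objective. Jin and Sidford (2021), Wang, Wang and Yang (2022), and Zurek and Chen (2024) compare two policies through their discounted values, as we do in the last step of our proof. Boone (2023, Lemma 4) proves the folklore estimate $\|e\|_\infty\le(1-\gamma)\operatorname{sp}(Hr)$ by telescoping and Abel summation. Converting that estimate to Euclidean norms requires $\operatorname{sp}(Hr)\le\sqrt2\,\|H\|_2\|r\|_2$, which is an equality for the uniform two-state chain with $r=(1,-1)^\top$. Since $\rho(\gamma,c)\to c$ as $\gamma\to1$, this route misses the constant in (3). Identity (5) gives that constant directly, with no summation over time.

Theorem 3.5 combines the span estimate with a known idea. For an irreducible chain, $\operatorname{tr}H$ is Kemeny's constant, up to an additive convention (Kemeny and Snell, 1960). In that case, the inequality $\operatorname{sp}(Hr)\le\operatorname{tr}(H)\operatorname{sp}(r)$ is the bound of Seneta (1993) on the ergodicity coefficient of $H$. Zhang and Ross (2021) use Kemeny's constant for policy improvement in average-reward RL. We prove both ingredients for arbitrary finite chains, because optimal policies can have transient states and several recurrent classes.

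## 5. Conclusion

With the spectral norm in place of the spectral radius, the error bound of SWZ follows from the Bellman equation and the triangle inequality. With the spectral radius, it requires an additional factor of order $n$. Our proof uses the welfare function only through (2), so it applies to any welfare function of the normalized rewards that is $1$-Lipschitz in the maximum norm.

## Appendix A. Proofs of the Theoretical Results

In each proof, fix $\pi\in\{\pi^*_1,\pi^*_\gamma\}$ and an objective $i$. Write $P=P_\pi$, $H=H_\pi$ and $r=R_\pi\delta_i$, and set
$$
u=(1-\gamma)(I-\gamma P)^{-1}r,\qquad e=u-P^*r.
$$
The $i$-th component of $\nu_\pi-\mu_\pi$ is $d_0e$, and $|d_0e|\le\|e\|_\infty$.

**Proof of Theorem 3.1.** The Bellman equation $u=(1-\gamma)r+\gamma Pu$ can be written as
$$
\gamma(I-P)u=(1-\gamma)(r-u).
$$
By (1), multiplying it by $P^*$ gives $P^*u=P^*r$, so $H(I-P)u=u-P^*u=e$. Also $Hu=He$, since $HP^*=0$. Multiplying it by $H$ therefore gives (5):
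$$
\gamma e=(1-\gamma)H(r-e).
$$
Hence $\gamma\|e\|\le(1-\gamma)c_\pi(C+\|e\|)$. By (4), this rearranges to $\|e\|\le C(1-\gamma)\rho(\gamma,c_\pi)$. As $i$ was arbitrary,
$$
\|\nu_\pi-\mu_\pi\|_\infty\le C(1-\gamma)\rho(\gamma,c_\pi).
$$
Finally, $\operatorname{GGF}(\nu_{\pi^*_1})\le\operatorname{GGF}(\nu_{\pi^*_\gamma})$ and (2) give
$$
\Delta\le\|\nu_{\pi^*_1}-\mu_{\pi^*_1}\|_\infty+\|\nu_{\pi^*_\gamma}-\mu_{\pi^*_\gamma}\|_\infty, \tag{7}
$$
and (3) follows. $\square$

**Proof of Corollary 3.2.** Apply Theorem 3.1 with the Euclidean norm. Then $C\le\overline R$ because $\|r\|_2\le\|r\|_1$, and $C=\overline r$ if $D=1$. If $P$ is normal, then so is $H$, being a polynomial in $P$. In that case $\|H\|_2=\sigma(H)$. $\square$

**Proof of Theorem 3.5.** We proceed in three steps.

*Step 1: $\|e\|_\infty\le(1-\gamma)\operatorname{sp}(Hr)$.* By (1),
$$
(I-\gamma P)e=(1-\gamma)(r-P^*r)=(1-\gamma)(I-P)Hr.
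$$
The matrix $M=(1-\gamma)(I-\gamma P)^{-1}$ is stochastic. Writing $I-P=(I-\gamma P)-(1-\gamma)P$, we obtain
$$
e=M(I-P)Hr=(1-\gamma)(Hr-MPHr).
$$
Each entry of $MPHr$ is a weighted average of entries of $Hr$, which proves the claim.

*Step 2: $H_{sk}\le H_{kk}$ for all states $s,k$.* By (1), the column $h=H\delta_k$ satisfies
$$
h-Ph=\delta_k-P^*\delta_k,\qquad P^*h=0.
$$
Let $A$ be the set of states at which $h$ is largest, and suppose that $k\notin A$. For $s\in A$ we have $h_s\le(Ph)_s$, so every successor of $s$ lies in $A$. Thus $A$ is closed, and $\max h=(P^*h)_s=0$ for $s\in A$. It follows that $h\le0$ and $h_k<0$.

If $k$ is recurrent, then $P^*_{kk}>0$, which gives the contradiction $0=(P^*h)_k\le P^*_{kk}h_k<0$.

If $k$ is transient, then $P^*\delta_k=0$, so $h\ge Ph$. Iterating and averaging gives $h\ge P^*h=0$, which contradicts $h_k<0$.

*Step 3: conclusion.* Let $N_{sk}=H_{kk}-H_{sk}$. By Step 2, $N$ is nonnegative. Each of its rows sums to $\operatorname{tr}H$, because $H\mathbf 1=HP^*\mathbf 1=0$. The vector $Hr+Nr$ is constant, so
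$$
\operatorname{sp}(Hr)=\operatorname{sp}(Nr)\le\operatorname{tr}(H)\operatorname{sp}(r)\le\operatorname{tr}(H)\,\|r\|_1\le\operatorname{tr}(H)\,\overline R.
$$
Together with Step 1 and (7), which holds for every $\gamma$, this proves the first inequality. The second holds because $H$ has at most $n-1$ nonzero eigenvalues, counted with multiplicity. The last assertion follows from $\rho(\gamma,c)\ge c$ in the range (4). $\square$
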